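# Tolerant Testing of Convexity of Figures from Uniform Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We answer the following question about noisy images: *A black-and-white figure in the plane either becomes convex after recoloring an $\alpha$ fraction of its area, or needs at least an $\epsilon$ fraction recolored. How many uniform samples does it take to tell which?*

For all $0\le\alpha\le c\,\epsilon/\log^2(1/\epsilon)$, where $c>0$ is a constant, the answer is
$$\Theta\big(\epsilon^{-4/3}+\alpha^{3/10}\epsilon^{-33/20}\big).$$
Berman, Murzabulatov and Raskhodnikova proved that $O(\epsilon^{-4/3})$ samples suffice when $\alpha=0$. Our result shows that the same number suffices up to $\alpha=\Theta(\epsilon^{19/18})$, and no further. Even when $\alpha$ is within a polylogarithmic factor of $\epsilon$, we need only $O(\epsilon^{-27/20})$ samples. This is polynomially fewer than the $\Theta(\epsilon^{-3/2})$ needed to learn a convex figure without any noise.

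## 1 Introduction

A picture of a convex object is rarely exactly convex. A few specks of the wrong color destroy the property, and an algorithm that rejects as soon as it sees a violation will reject such a picture. Tolerant testing, introduced by Parnas, Ron and Rubinfeld [17], asks for algorithms that accept all inputs close to the property. How much noise can a convexity tester tolerate for free? Does it have to learn the object in order to tolerate more?

We use the model of Berman, Murzabulatov and Raskhodnikova [3]. A *figure* is a pair $(U,C)$, where $U\subset\mathbb R^2$ is a known convex body and $C\subseteq U$ is measurable. Points of $C$ are black and all others are white. Writing $|\cdot|$ for area, the *distance to convexity* is the minimum of $|C\triangle K|/|U|$ over convex sets $K$. It makes no difference whether we require $K\subseteq U$.

**Definition 1.1.** Let $0\le\alpha<\epsilon<1/2$. A *uniform $(\alpha,\epsilon)$-tolerant tester* receives independent uniform points of $U$ together with their colors. With probability at least $2/3$, it must accept if the distance to convexity is at most $\alpha$, and reject if that distance is at least $\epsilon$.

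The main theorem of [3] gives a tester for $\alpha=0$ that takes $O(\epsilon^{-4/3})$ samples and never rejects a convex figure. That tester also tolerates noise of order $\epsilon^{4/3}$, for the simple reason that it is unlikely to see any of it. For larger $\alpha$, the known algorithms learn the figure. The tolerant tester of [4] uses $O(\epsilon^{-2}\log(1/\epsilon))$ samples for $\alpha\le\epsilon/2$. Standard entropy bounds reduce this to $O(\epsilon^{-3/2})$ when $\alpha/\epsilon$ is a small constant (see Appendix A). Learning cannot do better, by a lower bound of Schmeltz [19].

We determine the sample complexity up to a constant factor for all $\alpha\le c\,\epsilon/\log^2(1/\epsilon)$ (Theorems 3.1 and 4.1).

| Tolerance $\alpha$ | Earlier upper bound | This paper |
|---|---|---|
| at most $c\,\epsilon^{4/3}$ | $O(\epsilon^{-4/3})$ | $\Theta(\epsilon^{-4/3})$ |
| from $c\,\epsilon^{4/3}$ to $\epsilon^{19/18}$ | $O(\epsilon^{-3/2})$ | $\Theta(\epsilon^{-4/3})$ |
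| from $\epsilon^{19/18}$ to $c\,\epsilon/\log^2(1/\epsilon)$ | $O(\epsilon^{-3/2})$ | $\Theta(\alpha^{3/10}\epsilon^{-33/20})$ |

Like the tester of [3], ours never rejects a convex figure. Our lower bound holds even for testers without this feature. Our running time is polynomial in the number of samples, whereas that of [3] is linear.

**Our techniques.** The exponents come from the following informal count. A boundary can fail to be convex in each of $\epsilon^{-1/2}$ cells of length $\sqrt\epsilon$ and thickness $\epsilon$. Among $s$ samples, about $s^3\epsilon^4$ triples then witness a violation inside a cell. This is the source of the exponent $4/3$ in [3].

The same samples reveal the direction of the boundary to within about $s^{-1/3}$. This leaves $L\approx s^{-1/3}\epsilon^{-1/2}$ essentially different directions for a cell, and a miscolored point can form a witness in any of them. So noise of area $\alpha$ can create $L\alpha/\epsilon$ times as many witnesses as the true violations do. We give witnesses *signed* weights, chosen so that this excess cancels in expectation. Only its square root survives, which leads to the condition $s^3\epsilon^4\gtrsim 1+L\alpha/\epsilon$. Solving for $s$ gives our bound.

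The weights come from a product of three edge detectors, integrated over lines. Cancellation follows from the $L^2$ smoothing property of the Radon transform. To show that the weighted sum is large on far figures, we first use pairs of samples to check that the figure is nearly star-shaped. We then bound its distance to convexity by duality and a multiscale spline decomposition. The tester also estimates the variance of the sum, and rejects if noise of area $\alpha$ cannot explain it.

For the lower bound, we construct convex and non-convex cells that no two samples can tell apart. We hide their position and direction, and use the noise to mask the triples.

**Related Work in Property Testing.** Viewing the figure from an interior point and working with three-point witnesses are ideas of [3]. That paper proves an $\Omega(\epsilon^{-4/3})$ lower bound for 1-sided error, and [5] proves $\Omega(\epsilon^{-5/4})$ for 2-sided error. Triples at dyadic scales are standard in query-based tests for convex functions [16, 2]. Learning a rough hypothesis before testing is familiar from distribution testing [1], as are lower bounds by moment matching [18].

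Canonne, Jain, Kamath and Li [8] found the tradeoff between tolerance and sample size for identity testing of distributions. There, unlike here, a polylogarithmic gap already costs almost as much as learning. The works [10, 9] study convexity in Gaussian space, with a focus on the dimension.

**Related Work in Geometry and Statistics.** Our learning step is the usual empirical risk minimization (compare [14]), analyzed with the entropy bound of Dudley and Bronshtein [11, 6]. Lemma 3.5 is a form of the classical Fourier slice estimate [15], which also underlies ridgelet analysis [7].

## 2 Preliminaries on Poissonization

A *Poisson sample of intensity $s$* consists of $\mathrm{Po}(s|U|)$ uniform colored points of $U$. A tester can extend it to any bounded region by generating white points outside $U$. As in [3], the Poisson and fixed-size models simulate each other. The cost is a factor of 2 in the sample size and an error probability that tends to zero as the sample grows.

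**Lemma 2.1.** Let $F$ be a bounded function of $m$ points in the plane, with bounded support. For $S\subseteq[m]$, let $F_S$ be the integral of $F$ over the variables outside $S$. Let $Z=n^{-m}\sum F$, where the sum is over ordered $m$-tuples of distinct points of a Poisson process of intensity $n$. Then
$$\mathbb EZ=\int F,\qquad \operatorname{Var}Z\le m!\sum_{S\ne\emptyset}n^{-|S|}\|F_S\|_2^2 .$$
If $F\ge0$, then also $\|F_S\|_2^2\le \mathbb EZ\cdot\sup F_S$.

*Proof.* The first identity is the multivariate Mecke formula [13, Chapter 4]. Apply it to $Z^2$, grouping pairs of tuples by the coordinates they share. Disjoint pairs contribute $(\mathbb EZ)^2$. Each nonempty $S$ and injection $\iota:S\to[m]$ contribute $n^{-|S|}\int F_SF_{\iota(S)}$, with arguments matched by $\iota$. Now use $ab\le(a^2+b^2)/2$. The last assertion is immediate. □

We write $a\lesssim b$ for $a=O(b)$ with an absolute constant, and $a_+=\max(a,0)$. The disk of radius $r$ about the origin is $\mathrm{Disk}(r)$. Logarithms are binary.

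## 3 Tolerant Uniform Tester for Convexity

**Theorem 3.1 (Main Theorem).** There is a constant $c>0$ such that, for all $\epsilon\in(0,1/2)$ and $0\le\alpha\le c\,\epsilon/\log^2(1/\epsilon)$, convexity has a uniform $(\alpha,\epsilon)$-tolerant tester with sample complexity
$$O\big(\epsilon^{-4/3}+\alpha^{3/10}\epsilon^{-33/20}\big).$$
The tester runs in time $\mathrm{poly}(1/\epsilon)$ and accepts every convex figure with probability 1.

*Proof.* Scale so that $|U|=1$. We may assume that $\epsilon$ is below any fixed constant $\epsilon^*$: for larger $\epsilon$, decrease $c$ and run the tester for $\epsilon^*$.

Algorithm 1 uses the constant $M_0$ of Lemma A.1, the constant $\eta$ of Proposition 3.2 below, and a large constant $M_1$. For a set $K$, let $\mathrm{err}(K)$ be the number of sample points in $K\triangle C$, divided by $s$.

> **Algorithm 1: Uniform $(\alpha,\epsilon)$-tolerant tester for convexity.**
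>
> *Learning phase.*
>
> 1. Set $s=M_1(\epsilon^{-4/3}+\alpha^{3/10}\epsilon^{-33/20})$, $\delta=(M_0/s)^{2/3}$ and $\Lambda=\log(1/\epsilon)$. Take a Poisson sample of intensity $s$. Find a convex polygon $\hat K\subseteq U$ that minimizes $\mathrm{err}$.
> 2. If $\mathrm{err}(\hat K)>\epsilon/4$, **reject**. Otherwise, if $|\hat K|\le\sqrt\epsilon$, **accept**.
> 3. Apply an affine map after which $\mathrm{Disk}(1)\subseteq\hat K\subseteq \mathrm{Disk}(4)$. If the map multiplies areas by $\Gamma$, replace $(\alpha,\epsilon,\delta,s)$ by $(\Gamma\alpha,\Gamma\epsilon,\Gamma\delta,s/\Gamma)$. Keep $\Lambda$ unchanged.
>
> *Checking phase.*
>
> 4. Set $\tau=\eta\epsilon/\Lambda$ and take a fresh Poisson sample of intensity $s$. Compute $\hat N$ and, in each of four charts, $\hat P,\hat T,\hat V$. These are defined in Sections 3.1–3.3.
> 5. **Reject** if $\hat N>\tau$, or if some chart has $\hat P>\tau$, $\hat T>\eta\epsilon$ or $\hat V>\eta^2\epsilon^2/1000$. Otherwise, **accept**.

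**Sample and Time Complexity.** The expected number of samples in each phase is the initial value of $s$. We count arithmetic operations on reals and assume that membership in $U$ can be decided.

Step 1 asks for a convex polygon on the sample points that maximizes the number of black points minus the number of white points it contains. This objective decomposes over a fan triangulation, so the dynamic program of [12] solves the problem in polynomial time. For Step 3, map a largest triangle $\Delta\subseteq\hat K$ to an equilateral triangle of inradius 1 centered at the origin. Maximality gives $\hat K\subseteq-2\Delta\subseteq\mathrm{Disk}(4)$. The statistics are sums over tuples of at most three points, and each term can be computed in polynomial time.

**Correctness.** If the distance is at most $\alpha$, Markov's inequality shows that Step 2 rejects with probability at most $4\alpha/\epsilon\le0.01$. If the distance is at least $\epsilon$, Lemma A.1 with $(v,\beta)=(\sqrt\epsilon,\epsilon)$ shows that Step 2 accepts with probability at most $0.01$. By the same lemma with $(v,\beta)=(1,\delta)$, and since $\epsilon\le\delta$, the probability of reaching Step 3 with $|C\triangle\hat K|>\delta$ is at most $0.01$.

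The next proposition covers the checking phase. From here on, $D=\min_K|C\triangle K|$ denotes the distance to convexity measured in area, in the new coordinates.

**Proposition 3.2.** There are positive constants $\eta,M,\Lambda_0$ with the following property. Let $\hat K$ be a convex polygon with $\mathrm{Disk}(1)\subseteq\hat K\subseteq\mathrm{Disk}(4)$ and $|C\triangle\hat K|\le\delta$. Put $L=\sqrt{\delta/\epsilon}$. Suppose that $\Lambda\ge\Lambda_0$ and
$$s^3\epsilon^4\ge M(1+L\alpha/\epsilon),\qquad \alpha\le\epsilon/(M\Lambda^2),\tag{1}$$
$$\log(1/\epsilon)\le\Lambda,\qquad\delta\le1/\Lambda,\qquad L\ge\Lambda^7,\qquad\min(s\epsilon,\;s^2\epsilon^{5/2})\ge L\Lambda^6.\tag{2}$$
Then, with probability at least $0.9$, the checking phase accepts if $D\le\alpha$ and rejects if $D\ge\epsilon$.

We verify (1) and (2). Before Step 3, we have $s^3\epsilon^4\ge M_1^3$ and
$$\frac{L\alpha/\epsilon}{s^3\epsilon^4}=\frac{M_0^{1/3}\alpha}{s^{10/3}\epsilon^{11/2}}\le M_0^{1/3}M_1^{-10/3}.$$
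So (1) holds if $M_1$ is large and $c\le1/M$. Moreover, $L$ is between $\Omega(\epsilon^{-1/20})$ and $O(\epsilon^{-1/18})$, while $s\epsilon\ge\epsilon^{-1/3}$ and $s^2\epsilon^{5/2}\ge\epsilon^{-1/6}$. This gives (2) for small $\epsilon$.

In Step 3 we have $1\le\Gamma\le16\pi\epsilon^{-1/2}$. The rescaling preserves $L$, $\alpha/\epsilon$ and $s\epsilon$, and it does not decrease $\epsilon$, $s^3\epsilon^4$ or $s^2\epsilon^{5/2}$. In terms of the original $\epsilon$, the new $\delta$ is $O(\epsilon^{8/9-1/2})$. Hence (1) and (2) still hold, and Algorithm 1 errs with probability at most $0.12$.

Finally, convert the algorithm to a fixed sample size. Run it alongside the $O(\epsilon^{-4/3})$-sample 1-sided tester of [3, Theorem 3.1], amplified to error $0.01$, and reject only if both reject. The combined tester never rejects a convex figure and errs with probability less than $1/3$. □

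The rest of this section proves Proposition 3.2. We choose $\eta$ first, then $M$, then $\Lambda_0$. Until $\eta$ is fixed at the end of Section 3.4, implied constants do not depend on it.

### 3.1 The Charts

Let $K$ be a closed convex set with $|C\triangle K|=D$. Then $D\le\delta$ and $|K\triangle\hat K|\le2\delta$. Since $\delta$ is small,
$$\mathrm{Disk}(1/2)\subseteq K\subseteq\mathrm{Disk}(5).$$
Indeed, if the first inclusion failed, $K$ would miss a cap of $\mathrm{Disk}(1)$ of constant area. If only the second failed, $K$ would have constant area outside $\mathrm{Disk}(4)$.

Call a point *stray* if it is white and in $\mathrm{Disk}(1/2)$, or black and outside $\mathrm{Disk}(5)$. Let $N\le D$ be the area of the stray points. Let $\hat N$ be the number of stray sample points divided by $s$.

A *chart* is a rotation by a multiple of $\pi/2$, followed by the map
$$(X,Y)\mapsto(x,y)=(X/Y,\;1/Y),\qquad Y>0.$$
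We use the strip $|x|\le4$. Define $p(x,y)$ to be the color of the preimage (1 for black, 0 for white) when $0.1\le y\le10$. Set $p=1$ for $y>10$ and $p=0$ for $y<0.1$. For $y>0$, this convention changes the color of stray points only.

We have $dX\,dY=y^{-3}dx\,dy$. Keeping each sample point in the box $[-4,4]\times[0.1,10]$ with probability $(y/10)^3$ therefore gives a Poisson process of intensity $n=s/1000$. The tester extends this process above and below the box, where $p$ is known. Only points with $|y|\le40$ will affect the statistics.

For $g:[-4,4]\to\mathbb R$, let $e_g$ be the indicator of $\{y\ge g(x)\}$. If $\gamma$ is positively homogeneous of degree 1, the set $\{\gamma\le1\}$ becomes the epigraph of $\gamma(\cdot,1)$ in the chart. Applying this to the gauges of $K$ and $\hat K$, we obtain convex 2-Lipschitz functions $g_0$ and $\hat g$ with values in $[0.2,9]$. With $\theta=\sqrt\delta$, they satisfy
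$$\|p-e_{g_0}\|_1\lesssim D,\qquad\|g_0-\hat g\|_1\lesssim\theta^2.\tag{3}$$

**Claim 3.3.** $\|g_0'-\hat g'\|_1\lesssim\theta$.

*Proof.* Let $f=g_0-\hat g$. Then $|f'|\le4$, and $f'$ has total variation at most 8. On $[-4,4-\theta]$, the quotient $(f(x+\theta)-f(x))/\theta$ is thus within $8\theta$ of $f'$ in $L^1$. By (3), the quotient has norm $O(\theta)$. The remaining interval contributes at most $4\theta$. □

### 3.2 The Pair Statistic

Fix a chart and divide it into columns of equal width $w=\Theta(\epsilon/(\theta\Lambda^3))$. The *height* of $z=(x,y)$ is $u(z)=y-\hat g(x)$. If $z$ and $z'$ lie in the same column and $u(z)<u(z')$, set
$$\kappa(z,z')=\frac{p(z)\,(1-p(z'))}{w\,(\tau+u(z')-u(z))}.$$
Otherwise, set $\kappa(z,z')=0$. Let $\hat P=n^{-2}\sum\kappa(z,z')$, summed over pairs of sample points, and let $P=\mathbb E\hat P$.

A *staircase* is the sum of $\hat g$ and a function that is constant on each column. Let $g^*$ be a staircase that minimizes $\|p-e_{g^*}\|_1$. All points of height below $-9$ are white and all points of height above $10$ are black, so $|g^*|\le19$.

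**Lemma 3.4.**

(a) $P\lesssim\Lambda D+\epsilon/\Lambda^2$.

(b) $\|p-e_{g^*}\|_1\le8P+16\tau$.

(c) $\operatorname{Var}\hat P\lesssim P\tau/(\eta^2\Lambda)$.

*Proof.* With either argument fixed, the integral of $\kappa$ over the other is at most $\ln(1+19/\tau)\lesssim\Lambda$.

(a) Every pair with $\kappa>0$ contains a point where $p\ne e_{g^*}$. Hence $P\lesssim\Lambda\|p-e_{g^*}\|_1$. By Claim 3.3, averaging $g_0-\hat g$ over each column gives a staircase within $O(w\theta)$ of $g_0$ in $L^1$. So $\|p-e_{g^*}\|_1\lesssim D+w\theta$.

(b) Consider a column on which $g^*=\hat g+t$. For every $u>t$, at least half of the area between heights $t$ and $u$ is black, since otherwise $u$ would be a better choice than $t$. A white point $z'$ of height $u\ge t+\tau$ thus satisfies
$$\int\kappa(z,z')\,dz\ge\frac{(u-t)/2}{\tau+u-t}\ge\frac14 .$$
So the white area above $g^*+\tau$ is at most $4P$. By symmetry, so is the black area below $g^*-\tau$. The band between these curves has area $16\tau$.

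(c) By Lemma 2.1 and (2),
$$\operatorname{Var}\hat P\lesssim P\Big(\frac1{s^2w\tau}+\frac\Lambda s\Big)\lesssim P\tau\Big(\frac{L\Lambda^5}{\eta^2s^2\epsilon^{5/2}}+\frac{\Lambda^2}{\eta s\epsilon}\Big)\lesssim\frac{P\tau}{\eta^2\Lambda}.\qquad□$$

### 3.3 The Triple Statistic

For points $z_i=(x_i,y_i)$ with $x_1<x_2<x_3$, the *gap* is the signed vertical distance by which $z_2$ lies above the line $z_1z_3$. A triple with positive gap and colors black, white, black cannot occur in the epigraph of a convex function.

**Definition 3.1 (Scales).** Let $h_j=2^j\sqrt{\eta\epsilon}$ for $0\le j\le J$, where $J$ is the last index with $h_J\le1/8$. Set
$$\epsilon_j=\frac{\eta\epsilon}{(j+1)^2},\qquad L_j=\frac{h_j(h_j+\theta)}{\epsilon_j}\ge2^jL.$$
A *scale* is a pair $(h,A)$ with $h=h_j$, $A\in\{\epsilon_j,2\epsilon_j,4\epsilon_j,\dots\}$ and $A\le20$. There are $O(\Lambda)$ values of $h$ and $O(\Lambda^2)$ scales.

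**Definition 3.2 (Edge detectors).** Fix a scale with $h=h_j$ and a position $t\in[-3,3]$. Let $I_1,I_2,I_3$ be the intervals of length $h$ centered at $t-2h$, $t$ and $t+2h$. Let $\psi(u)=\operatorname{sign}(u)\mathbf 1[|u|<1]$ and $(o_1,o_2,o_3)=(0,4,0)$. For a line $\ell(x)=a+bx$, define
$$\psi_i(z,\ell)=\mathbf 1[x\in I_i]\;\psi\Big(\frac{y-\ell(x)}A-o_i\Big),\qquad R_if(\ell)=\frac1{hA}\int f(z)\,\psi_i(z,\ell)\,dz .$$
Lines carry the measure $d\ell=da\,db$. The *window* $W$ is the set of lines with $|b-\hat g'(t)|\le L_jA/h$. The dependence on $h,A,t$ is suppressed.

The following facts are direct from the definition. First,
$$\psi_1(z_1,\ell)\,\psi_2(z_2,\ell)\,\psi_3(z_3,\ell)\ne0\ \Longrightarrow\ \operatorname{gap}(z_1,z_2,z_3)\in(2A,6A).\tag{4}$$
Second, the intervals $I_i$ are at least $h$ apart, so for $i\ne i'$,
$$\int|\psi_i|\,dz=2hA,\qquad\int|\psi_i(z,\ell)\,\psi_{i'}(z',\ell)|\,d\ell\le\frac{4A^2}h,\qquad\int_W|\psi_i|\,d\ell\le\frac{4L_jA^2}h.\tag{5}$$
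Third, $R_i$ annihilates constants and $|R_if|\le2\|f\|_\infty$. Finally, with $\phi(u)=(1-|u|)_+$ and $x$ uniform in $I_i$,
$$0\le R_ie_g(\ell)=\mathbb E_x\,\phi\Big(\frac{g(x)-\ell(x)}A-o_i\Big)\le\mathbb E_x\big|\psi_i((x,g(x)),\ell)\big|,\tag{6}$$
where we take $\operatorname{sign}(0)=1$.

**Definition 3.3 (Triple statistics).** Let $k=\sum_{h,A}k_{h,A}$, where
$$k_{h,A}(z_1,z_2,z_3)=\frac1{h^2A^4}\int_{-3}^3\int_W\prod_{i=1}^3\psi_i(z_i,\ell)\,d\ell\,dt .$$
Put $F=k\cdot p(z_1)\,(p(z_2)-1)\,p(z_3)$. Summing over triples of sample points, define
$$\hat T=n^{-3}\sum F,\qquad\hat V=n^{-6}\sum F^2 .$$

For each linear piece of $\hat g$, the integral in $k_{h,A}$ is the length of an interval times a signed sum of eight polygon areas. So $F$ can be computed in polynomial time. Since $R_2(p-1)=R_2p$, we have $\mathbb E\hat T=T(p)$, where
$$T(f)=\sum_{h,A}\frac hA\int_{-3}^3\int_WR_1f\cdot R_2f\cdot R_3f\;d\ell\,dt .$$
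By (4), (6) and the convexity of $g_0$, we have $T(e_{g_0})=0$.

The next lemma is the source of cancellation. Its integral is over all lines, so the bound does not depend on the size of the window.

**Lemma 3.5.** For fixed $h,t,i$ and square-integrable $f$,
$$\sum_A\frac1A\int(R_if)^2\,d\ell\lesssim\frac1{h^2}\int_{I_i\times\mathbb R}f^2 .$$

*Proof.* We may assume that $f$ has bounded support inside $I_i\times\mathbb R$. Write $\mathcal F$ for the Fourier transform. For fixed $b$, the transform of $R_if$ in the variable $a$ has modulus $h^{-1}|\mathcal F\psi(A\xi)|\,|\mathcal Ff(-b\xi,\xi)|$. Apply Plancherel's identity and substitute $\zeta=-b\xi$. This gives
$$\frac1A\int(R_if)^2d\ell=\frac1{2\pi h^2}\iint\frac{|\mathcal F\psi(A\xi)|^2}{A|\xi|}\,|\mathcal Ff(\zeta,\xi)|^2\,d\zeta\,d\xi .$$
Since $|\mathcal F\psi(u)|\lesssim\min(|u|,1/|u|)$, the first factor in the integrand has a bounded sum over dyadic $A$. Apply Plancherel's identity again. □

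**Lemma 3.6 (Stability).** Every bounded measurable $g$ satisfies $|T(p)-T(e_g)|\lesssim\Lambda\|p-e_g\|_1$.

*Proof.* Write $p=e_g+f$, where $|f|\le1$, and expand the product in $T(p)$. It suffices to show that, for each fixed $h$, each of the seven terms involving $f$ is $O(\|f\|_1)$.

Suppose that $f$ occurs in at least two positions $i,i'$. Bound the third factor by 2. By Cauchy–Schwarz and Lemma 3.5, the term is at most
$$2h\int\sum_A\frac{\|R_if\|_2\|R_{i'}f\|_2}A\,dt\lesssim\frac1h\int\Big(\int_{|x-t|\le3h}f^2\Big)dt\lesssim\|f\|_1 .$$

Suppose that $f$ occurs once. Apply (6) to the other two factors. This introduces points $z'=(x',g(x'))$ and $z''=(x'',g(x''))$. For fixed $z,z',z''$, the position $t$ ranges over length at most $h$, and the line over measure at most $4A^2/h$. By (4), the term is at most
$$\frac4{h^2}\int|f(z)|\iint_{|x'-x|,\,|x''-x|\le5h}\ \sum_A\mathbf 1[\operatorname{gap}\in(2A,6A)]\;dx'\,dx''\,dz .$$
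The inner sum is at most 2, so this is also $O(\|f\|_1)$. □

### 3.4 The Mean on Far Figures

**Proposition 3.7.** For a sufficiently small constant $\eta$, the following holds. If $D\ge\epsilon$, $N\le2\tau$, and $P\le2\tau$ in all four charts, then some chart has $T(p)\ge2\eta D$.

The proof uses three lemmas. In all of them, $g$ denotes a measurable function with $|g|\le19$. For given $h=h_j$ and $t$, pick $x_i\in I_i$ uniformly and independently. Let $G$ be the gap of the three points $(x_i,g(x_i))$. The *defect* of $g$ at level $j$ is
$$\operatorname{def}_j(g)=\int_{-3}^3\mathbb E\,G_+\;dt .$$

**Lemma 3.8.** $\sum_j\operatorname{def}_j(g)\lesssim T(e_g)+\eta\epsilon+\|g-g_0\|_1/L$.

*Proof.* Fix $j,t,x_1,x_2,x_3$. Let $\ell_0$ be the line through the two outer points, and let $b_0$ be its slope. We claim that
$$G_+\lesssim\sum_A\frac hA\int_W\prod_i\phi\Big(\frac{g(x_i)-\ell(x_i)}A-o_i\Big)d\ell\;+\;\epsilon_j\;+\;\frac h{L_j}|b_0-\hat g'(t)| .\tag{7}$$
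We may assume that $G>5\epsilon_j$ and $G>10h|b_0-\hat g'(t)|/L_j$. Since $G\le38$, some scale has $G=(4+u)A$ with $-3/2\le u\le1$. For this scale, $|b_0-\hat g'(t)|\le L_jA/(2h)$.

Consider the lines that are within $A/8$ of $\ell_0+uA/2$ at both $x_1$ and $x_3$. They have measure at least $A^2/(80h)$. Their slopes are within $A/(12h)$ of $b_0$, so they belong to $W$. For each of them, all three arguments of $\phi$ have absolute value at most $7/8$. This scale therefore contributes $\Omega(A)=\Omega(G)$, which proves (7).

Average (7) over the $x_i$, integrate over $t$, and sum over $j$. By (6), the first term becomes $T(e_g)$. For the last term, convexity of $g_0$ gives
$$|b_0-\hat g'(t)|\le\frac{|g-g_0|(x_1)+|g-g_0|(x_3)}{3h}+\big(g_0'(t+3h)-g_0'(t-3h)\big)+|g_0'(t)-\hat g'(t)| .$$
By Claim 3.3, the integrated average of this bound is $O(\|g-g_0\|_1/h+h+\theta)$. So level $j$ contributes an error $O(\epsilon_j+\|g-g_0\|_1/L_j)$. Finally, $\sum_j\epsilon_j\lesssim\eta\epsilon$ and $\sum_j1/L_j\le2/L$. □

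Call $\varphi:\mathbb R\to[0,\infty)$ *admissible* if it vanishes outside $[-2,2]$ and has a 1-Lipschitz derivative. A convex $g$ satisfies $\int g\varphi''\ge0$ for all admissible $\varphi$. The defects control how badly this can fail.

**Lemma 3.9.** Every admissible $\varphi$ satisfies $-\int g\varphi''\lesssim\eta\epsilon+\sum_j\operatorname{def}_j(g)$.

*Proof.* For $h=h_j$, let $m(t)$ be the average of $g$ over $[t-h/2,t+h/2]$. Put $\Delta_j(t)=2m(t)-m(t-2h)-m(t+2h)$. We have
$$(x_3-x_1)G=(x_3-x_1)g(x_2)-(x_3-x_2)g(x_1)-(x_2-x_1)g(x_3).$$
By independence, the expectation of this expression is $2h\Delta_j(t)$. Using $3h\le x_3-x_1\le5h$ and $|G|=2G_+-G$, we get
$$\Delta_j(t)\le\tfrac52\,\mathbb EG_+,\qquad\mathbb E|G|\le\tfrac{10}3\,\mathbb EG_+-\tfrac23\Delta_j(t).\tag{8}$$

*A decomposition of $\varphi$.* Let $B_j$ be the density of $h(U_1+2U_2+2U_3)$, where the $U_i$ are independent and uniform in $[-1/2,1/2]$. Then
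$$-\int g(x)B_j''(x-t)\,dx=\frac{\Delta_j(t)}{4h^2}.$$
Also $B_{j+1}=\nu_j*B_j$, where $\nu_j$ is the law of $\pm h/2\pm h\pm h$ with independent uniform signs. Define
$$a_j=(\varphi-h_j^2)\,\mathbf 1[\varphi\ge16h_j^2],\qquad b_J=a_J,\qquad b_j=a_j-a_{j+1}*\nu_j\quad(j<J).$$
The sum $\sum_jb_j*B_j$ telescopes to $a_0*B_0$.

We show that $0\le b_j\lesssim h_j^2$. This is clear for $j=J$, since $h_J>1/16$ and $\varphi=O(1)$. Let $j<J$ and $h=h_j$. Taylor's formula gives $|\varphi*\nu_j-\varphi|\le\frac98h^2$. Together with $a_j\le\varphi$ and $a_{j+1}\ge\varphi-64h^2$, this yields $b_j\le66h^2$.

For nonnegativity at a point $t$, we may assume that $a_{j+1}$ is positive somewhere in $[t-2.5h,t+2.5h]$. At such a point, $\sqrt\varphi\ge8h$. A nonnegative function with $|\varphi''|\le1$ satisfies $\varphi'^2\le2\varphi$, so $\sqrt\varphi$ is 1-Lipschitz. Hence $\varphi(t)\ge16h^2$, and $\varphi\ge9h^2$ on the whole interval. In particular, $a_{j+1}\le\varphi-4h^2$ there. It follows that
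$$(a_{j+1}*\nu_j)(t)\le\varphi(t)+\tfrac98h^2-4h^2\le a_j(t).$$

Since $0\le b_j\le\varphi$, each $b_j$ vanishes outside $[-2,2]$. By (8),
$$-\int g\,(a_0*B_0)''=\sum_j\int\frac{b_j(t)\Delta_j(t)}{4h_j^2}\,dt\lesssim\sum_j\operatorname{def}_j(g).$$

*The remainder.* Let $h=h_0$ and
$$\rho=\varphi-a_0*B_0=(\varphi-\varphi*B_0)+(\varphi-a_0)*B_0 .$$
We have $0\le\varphi-a_0\le16h^2$ and $\|B_0''\|_1=h^{-2}$. Hence $|\rho|\lesssim h^2$ and $|\rho''|\lesssim1$, and therefore $|\rho'|\lesssim h$.

Fix a smooth function $\omega$ of integral 1 supported in $[-1/2,1/2]$, and put $\rho_t(x)=\rho(x)\,\omega((x-t)/h)/h$. Then $\rho=\int\rho_t\,dt$ and $|\rho_t''|\lesssim1/h$. Also $\rho_t=0$ unless $|t|\le2.5$. Since $\rho_t''$ is orthogonal to affine functions,
$$\Big|\int g\rho_t''\Big|\lesssim\frac1h\inf_\ell\int_{I_2}|g-\ell|\le\mathbb E|G| .$$
Take a fixed smooth $\chi$ with $\mathbf 1_{[-2.5,2.5]}\le\chi\le\mathbf 1_{[-3,3]}$. By (8),
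$$\Big|\int g\rho''\Big|\lesssim\int\chi(t)\,\mathbb E|G|\,dt\lesssim\operatorname{def}_0(g)+\Big|\int\chi\Delta_0\Big| .$$
Moving the second difference from $m$ to $\chi$ shows that the last term is $O(h_0^2)=O(\eta\epsilon)$. □

**Lemma 3.10.** Let $\beta>0$ and $N\le\beta$. Suppose that each chart $r$, with coloring $p_r$, has a function $g_r$ such that $\|p_r-e_{g_r}\|_1\le\beta$ and $-\int g_r\varphi''\le\beta$ for all admissible $\varphi$. Then $D\lesssim\beta$.

*Proof.* Truncating $g_r$ to the range $[0.1,10]$ does not increase $\|p_r-e_{g_r}\|_1$. The ranges $-1\le x<1$ of the four charts partition the directions in the plane. So there is a positively homogeneous function $\gamma$ of degree 1 such that, in chart $r$, $\gamma(x,1)$ equals the truncated $g_r(x)$ on this range.

The star-shaped set $C^*=\{\gamma\le1\}$ satisfies $|C^*\triangle C|\lesssim\beta$. Indeed, inside the boxes the Jacobian is bounded, and outside them only stray points contribute. For $|x|\le2$ we have $\gamma(x,1)\in[0.1,20]$. Mapping $C^*\triangle C$ and the stray points back to chart $r$ therefore gives
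$$\int_{-2}^2|\gamma(x,1)-g_r(x)|\,dx\lesssim\beta .\tag{9}$$

Now regard $\gamma$ as a function of the angle $\vartheta$ on the unit circle. Let $\mathcal S$ be the convex cone of restrictions of sublinear functions to the circle. Let $D^*$ be the $L^1$ distance from $\gamma$ to $\mathcal S$. By the Hahn–Banach theorem, there is a function $\zeta$ with
$$|\zeta|\le1,\qquad\int\zeta\sigma\ge0\ \text{ for all }\sigma\in\mathcal S,\qquad-\int\zeta\gamma=D^* .$$
The cone contains $\pm\cos$ and $\pm\sin$, so $\zeta$ is orthogonal to them. Hence $\zeta=\Phi''+\Phi$ for some periodic $\Phi$ with Lipschitz derivative.

We can choose $\Phi\ge0$. Suppose that $c_i>0$ and $\sum c_i(\cos\vartheta_i,\sin\vartheta_i)=0$. There is a possibly degenerate convex polygon with outer normals $\vartheta_i$ and side lengths $c_i$. Its support function $\sigma\in\mathcal S$ satisfies $\sigma''+\sigma=\sum c_i\delta_{\vartheta_i}$. Therefore $\sum c_i\Phi(\vartheta_i)=\int\zeta\sigma\ge0$. This says that the lower convex envelope of $\Phi$ over the unit disk is nonnegative at the origin. A subgradient there gives a linear function that lies below $\Phi$ on the circle. Subtracting it leaves $\Phi''+\Phi$ unchanged.

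With $\Phi\ge0$, we have $\|\Phi\|_1=\int\zeta\le2\pi$, so $\|\Phi''\|_1\le4\pi$. It follows that $\Phi'$, $\Phi$ and $\Phi''$ are bounded by absolute constants.

Use a fixed smooth partition of unity to write $\Phi=\sum_r\Phi_r$, where $\Phi_r\ge0$ is supported within angle $\arctan2$ of the axis of chart $r$. Measure $\vartheta$ from that axis, and set $\varphi_r(x)=\sqrt{1+x^2}\,\Phi_r(\arctan x)$. Differentiation gives
$$\varphi_r''=(1+x^2)^{-3/2}(\Phi_r''+\Phi_r).$$
So $\varphi_r$ is a bounded multiple of an admissible function. Substituting $x=\tan\vartheta$ and using (9),
$$D^*=-\sum_r\int\gamma\,(\Phi_r''+\Phi_r)\,d\vartheta=-\sum_r\int\gamma(x,1)\,\varphi_r''(x)\,dx\lesssim\beta .$$

Choose $\sigma\in\mathcal S$ with $\|\sigma-\gamma\|_1\lesssim\beta$. Since $\gamma\ge0.05$ on the circle, we may replace $\sigma$ by $\max(\sigma,0.05)\in\mathcal S$. The convex set $\{\sigma\le1\}$ then differs from $C^*$ in area $\frac12\int|\sigma^{-2}-\gamma^{-2}|\lesssim\beta$. □

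*Proof of Proposition 3.7.* In each chart, Lemma 3.4(b) gives $\|p-e_{g^*}\|_1\le32\tau$. By (3), $\|g^*-g_0\|_1\lesssim D$. By Lemma 3.6, $T(e_{g^*})\le T(p)+O(\eta\epsilon)$. Applying Lemmas 3.8–3.10 to the four staircases, we get
$$D\le c'\big(\max_rT(p_r)_++\eta\epsilon+D/L\big)$$
for an absolute constant $c'\ge1$. Fix $\eta=1/(6c')$, and take $\Lambda_0$ large enough that $L\ge3c'$. Then $\max_rT(p_r)\ge D/(2c')\ge2\eta D$. □

### 3.5 The Variance

From now on, $\eta$ is an absolute constant. Fix a chart and let $V=\mathbb E\hat V=n^{-3}\|F\|_2^2$.

**Lemma 3.11.**

(a) $V\lesssim DL/(s^3\epsilon^3)$.

(b) $\operatorname{Var}\hat V\lesssim V\epsilon^2/M$.

(c) $\operatorname{Var}\hat T\le6V+O(D\epsilon/\Lambda)$.

*Proof.* By (5), we have $|k_{h,A}|\le4/(hA)^2$. The integral of $|k_{h,A}|$ over any one argument is at most $8/(hA)$, and over any two it is at most $16L_j$. On its support, $x_3-x_1\in[3h,5h]$ and the gap lies in $(2A,6A)$. So at most two scales contribute to any triple, and $k^2\le2\sum k_{h,A}^2$. For any choice of the integrated arguments, we obtain
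$$k^2\lesssim\sum_{h,A}(hA)^{-4}\lesssim\epsilon^{-6},\qquad\int k^2\,dz\lesssim\sum_{h,A}(hA)^{-3}\lesssim\epsilon^{-9/2},$$
$$\iint k^2\,dz\,dz'\lesssim\sum_j\frac{L_j}{h_j^2\epsilon_j^2}=\sum_j\frac{1+\theta/h_j}{\epsilon_j^3}\lesssim\frac{\Lambda^7+L}{\epsilon^3}\lesssim\frac L{\epsilon^3}.$$
Write $e=e_{g_0}$ and $f=p-e$. By (3), $\|f\|_1\lesssim D$.

(a) A triple with $F\ne0$ has positive gap and colors black, white, black. So it contains a point where $f\ne0$. Integrate the last bound over that point.

(b) Apply Lemma 2.1 to the nonnegative function $n^{-3}F^2$. By (1) and (2),
$$\operatorname{Var}\hat V\lesssim\frac{V\epsilon^2}{s^3\epsilon^4}\Big(\frac1{s^3\epsilon^4}+\frac1{s^2\epsilon^{5/2}}+\frac L{s\epsilon}\Big)\lesssim\frac{V\epsilon^2}M .$$

(c) In Lemma 2.1, the set $S=[3]$ contributes $6V$. For the smaller sets we need cancellation. Let $(q_1,q_2,q_3)=(p,p-1,p)$, and write $F=\sum_{h,A}\int F^t\,dt$, where
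$$F^t=\frac1{h^2A^4}\int_W\prod_iq_i(z_i)\,\psi_i(z_i,\ell)\,d\ell .$$
By (4), the integrand vanishes identically if $p$ is replaced by $e$. Let $D_t=\int_{|x-t|\le3h}|f|$, so that $\int D_t\,dt\lesssim hD$. Below, $\{i,i',i''\}=\{1,2,3\}$.

*One fixed point.* Let $R_i^*$ be the adjoint of $R_i$. Then
$$F^t_{\{i\}}=\frac hA\,q_i\cdot R_i^*\big[\mathbf 1_W\,R_{i'}p\;R_{i''}p\big].$$
Write $R_{i'}p\,R_{i''}p=R_{i'}e\,R_{i''}e+\rho$, where $|\rho|\lesssim|R_{i'}f|+|R_{i''}f|$. Lemma 3.5 gives $\|\rho\|_2^2\lesssim AD_t/h^2$ and $\|R_i^*\|^2\lesssim A/h^2$. So the part coming from $\rho$ has squared norm $O(D_t/h^2)$.

The other part is $q_iH$, where
$$H(z)=A^{-2}\int_W\psi_i(z,\ell)\,R_{i'}e\;R_{i''}e\;d\ell .$$
By (5) and (6), $|H|\le4/h$. The product $q_iH$ vanishes when $p$ is replaced by $e$, so it equals $fH$. Hence $\|F^t_{\{i\}}\|_2^2\lesssim D_t/h^2$.

*Two fixed points.* We have
$$F^t_{\{i,i'\}}(z,z')=\frac1{hA^3}\int_Wq_i(z)\,q_{i'}(z')\,\psi_i(z,\ell)\,\psi_{i'}(z',\ell)\,R_{i''}p\;d\ell .$$
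Subtract the same integrand with $e$ in place of $p$, which is zero. This bounds the integrand in absolute value by
$$|\psi_i\psi_{i'}|\,\Big(|R_{i''}f|+\big(|f(z)|+|f(z')|\big)R_{i''}e\Big).$$
By Cauchy–Schwarz, (5), and $0\le R_{i''}e\le1$,
$$\big(F^t_{\{i,i'\}}\big)^2\lesssim\frac1{h^3A^4}\int|\psi_i\psi_{i'}|\,\Big((R_{i''}f)^2+\big(|f(z)|+|f(z')|\big)R_{i''}e\Big)\,d\ell .$$
Integrate over $z$ and $z'$. By Lemma 3.5, the first summand gives $O((hA)^2\cdot AD_t/h^2)$. By (5) and (6), the second gives $O(D_t\cdot hA\cdot A^2/h)$. Both are $O(A^3D_t)$, so $\|F^t_{\{i,i'\}}\|_2^2\lesssim D_t/(h^3A)$.

*Summing.* For fixed arguments, $F_S^t$ vanishes for $t$ outside an interval of length $h$. Therefore $\|\int F_S^t\,dt\|_2^2\le h\int\|F_S^t\|_2^2\,dt$. This is $O(D)$ for $|S|=1$ and $O(D/(hA))$ for $|S|=2$. The triangle inequality over scales then gives $\|F_S\|_2^2\lesssim\Lambda^4D$ and $\|F_S\|_2^2\lesssim D\epsilon^{-3/2}$, respectively. The total contribution of these sets to the variance is at most a constant times
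$$D\epsilon\Big(\frac{\Lambda^4}{s\epsilon}+\frac1{s^2\epsilon^{5/2}}\Big)\lesssim\frac{D\epsilon}\Lambda.\qquad□$$

*Proof of Proposition 3.2.* Suppose first that $D\le\alpha$. Then $N\lesssim\tau/\Lambda$. In each chart, Lemmas 3.4(a) and 3.11(a) and condition (1) give
$$P\lesssim\tau(1/M+1/\Lambda),\qquad V\lesssim\epsilon^2/M.$$
Lemma 3.6 with $g=g_0$ gives $|\mathbb E\hat T|\lesssim\Lambda\alpha\lesssim\epsilon/\Lambda$. Lemma 3.11(c) gives $\operatorname{Var}\hat T\lesssim\epsilon^2(1/M+1/\Lambda)$. Use Markov's inequality for $\hat N,\hat P,\hat V$ and Chebyshev's inequality for $\hat T$. Each of the 13 checks rejects with probability $O(1/M+1/\Lambda)$. For large $M$ and $\Lambda_0$, the total is at most $0.1$.

Now suppose that $D\ge\epsilon$. We apply Chebyshev's inequality in each of the following cases.

If $N>2\tau$, then $\Pr[\hat N\le\tau]\lesssim1/(s\tau)\lesssim1/\Lambda$. If some chart has $P>2\tau$, then $\Pr[\hat P\le\tau]\lesssim1/\Lambda$ by Lemma 3.4(c).

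Otherwise, Proposition 3.7 gives a chart with $\mathbb E\hat T\ge2\eta D$. If this chart has $V>\eta^2\epsilon^2/500$, then $\Pr[\hat V\le\eta^2\epsilon^2/1000]\lesssim1/M$ by Lemma 3.11(b). If it does not, Lemma 3.11(c) gives
$$\Pr[\hat T\le\eta\epsilon]\le\frac{\operatorname{Var}\hat T}{\eta^2D^2}\le0.012+O(1/\Lambda).$$
In every case, the checking phase rejects with probability at least $0.9$. □

## 4 Lower Bound for Tolerant Testing of Convexity

**Theorem 4.1.** For all sufficiently small $\epsilon$ and all $0\le\alpha<\epsilon$, every uniform $(\alpha,\epsilon)$-tolerant tester for convexity on $U=[0,1]^2$ needs $\Omega(\epsilon^{-4/3}+\alpha^{3/10}\epsilon^{-33/20})$ samples.

*Proof.* We construct a distribution on close figures and a distribution on far figures whose samples look alike. We begin with a single cell.

**Lemma 4.2.** There are distributions $\mu_0,\mu_1$ on a uniformly bounded family of $C^2$ functions $u:\mathbb R\to\mathbb R$ supported in $[0,1]$ with the following properties.

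1. For all $x,x'$, the pair $(u(x),u(x'))$ has the same law under $\mu_0$ and $\mu_1$.
2. Under $\mu_0$, we always have $u''\ge-1$.
3. Under $\mu_1$, we have $\min u''<-1$ with positive probability.

*Proof.* Let $\chi(x)=x^3(1-x)^3$ on $[0,1]$ and $\chi=0$ elsewhere. Put $v(x)=\chi(x)(1,x,\dots,x^4)$ and $u_\xi(x)=\langle\xi,v(x)\rangle$ for $\xi\in\mathbb R^5$. Let $H(\omega)=\det(\omega_{a+b})_{a,b=0}^2$ be the Hankel determinant, a cubic form in $\omega_0,\dots,\omega_4$. Define the continuous function
$$\rho(\xi)=H(\partial_0,\dots,\partial_4)\,(1-|\xi|^2)_+^4 .$$
Its Fourier transform is a multiple of $H$. On the span of $v(x)$ and $v(x')$, the Hankel matrix has rank at most 2, so the transform vanishes there. Hence the positive and negative parts of $\rho$ have the same mass, and the same image under $\xi\mapsto(u_\xi(x),u_\xi(x'))$.

Let $m(\xi)=\max_x(-u_\xi''(x))\ge0$. Its maximum over the unit ball is $m^*=\max_x|v''(x)|$. Every maximizer has the form $\xi^*=-v''(x)/|v''(x)|$. Here $0<x<1$, because $v''$ vanishes elsewhere.

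The Hankel matrix of $v''(x)$ represents the bilinear form $(P,Q)\mapsto(\chi PQ)''(x)$ on quadratic polynomials in $X$. In the basis $1,\,X-x,\,(X-x)^2$, this form has antidiagonal entries $2\chi(x)$ and zeros below the antidiagonal. Thus $H(v''(x))=-8\chi(x)^3$, and so $H(\xi^*)>0$.

Inside the unit ball,
$$\rho(\xi)=-192\,(1-|\xi|^2)\,H(\xi)+O\big((1-|\xi|^2)^2\big).$$
So $\rho<0$ at all interior points near any maximizer $\xi^*$. By compactness, there is $m_0\in(0,m^*)$ such that $m\le m_0$ on the support of $\rho_+$. On the other hand, $(-\rho)_+$ gives positive mass to $\{m>m_0\}$. Let $\mu_0$ and $\mu_1$ be the laws of $u_\xi/m_0$ when $\xi$ has density proportional to $\rho_+$ and to $(-\rho)_+$, respectively. □

**The hard figures.** Let $c_0$ be a small constant and $M_2$ a large one. Set
$$s=c_0\max\big(\epsilon^{-4/3},\ \alpha^{3/10}\epsilon^{-33/20}\big),\quad h=M_2\sqrt\epsilon,\quad\lambda=sh^3,\quad L=\lceil\lambda^{-1/3}\rceil,\quad\theta=Lh .$$
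As $\epsilon\to0$, both $\lambda$ and $\theta$ tend to 0, and $1\le s\theta^3\le8$. Implied constants below do not depend on $c_0$.

Place $\lfloor1/(3\theta)\rfloor$ disjoint *blocks* of length $3\theta$ in $[0,1]$. Divide the middle third of each block into $L$ *cells* of length $h$. Fix a smooth $\chi_0$ with $\mathbf 1_{[0,1]}\le\chi_0\le\mathbf 1_{[-1,2]}$. On the block $[x_0-\theta,x_0+2\theta]$, write $\bar x=(x-x_0)/\theta$ and define
$$g_{a,b}(x)=\frac14+\frac{x^2}2+\theta^2\chi_0(\bar x)(a+b\bar x),\qquad g(x)=g_{a,b}(x)+h^2\sum_{i=0}^{L-1}u_i\Big(\frac{x-x_0}h-i\Big).$$
The pair $(a,b)$ is uniform in $[-a_0,a_0]^2$. The constant $a_0$ is small enough that $g_{a,b}$ is always convex. Outside the blocks, let $g(x)=1/4+x^2/2$.

In the distribution $\mathcal D_r$, for $r\in\{0,1\}$, the functions $u_i$ are drawn from $\mu_r$. All choices are independent. The epigraph of $g$ is colored black.

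Let $B$ be a constant with $|u|\le B-1$ for all functions in Lemma 4.2. The *tube* of a cell is the set of points over that cell within vertical distance $Bh^2$ of $g_{a,b}$. The *zone* of a block is the set of points over that block within vertical distance $(3a_0+B)\theta^2$ of the parabola $1/4+x^2/2$. A zone contains its tubes, and the colors outside the zones are deterministic.

Finally, we *scramble* each zone independently with probability $q=c_1\alpha/\theta^2$. Scrambling cuts the zone by a very fine grid and colors the pieces by independent fair coins. The constant $c_1$ is chosen so that the expected scrambled area is at most $\alpha/100$. The grid is so fine that two samples share a piece with negligible probability. We may therefore treat the sample colors in a scrambled zone as independent fair coins.

**Lemma 4.3.** With probability at least $0.98$, a figure from $\mathcal D_0$ has distance at most $\alpha$ to convexity. With the same probability, a figure from $\mathcal D_1$ has distance at least $\epsilon$.

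*Proof.* By Markov's inequality, the scrambled area is at most $\alpha$ with probability at least $0.99$. On each cell, $g''=1+u_i''$. So $g$ is convex under $\mathcal D_0$, which proves the first assertion.

An affine map of determinant $h^{-3}$ sends a tube to $\Omega=\{0\le x\le1,\ |y-x^2/2|\le B\}$. Within the tube, it sends the epigraph of $g$ to the epigraph $E_u$ of $x^2/2+u$. Let $\beta(u)$ be the infimum of $|(E_u\triangle K)\cap\Omega|$ over convex $K$.

If $\min u''<-1$, the graph has a strictly concave arc. Near it, $\Omega$ contains three small black disks and a small white disk such that every triangle with one vertex in each black disk contains the white disk. A convex set either misses a black disk or contains the white one, so $\beta(u)>0$. Hence $\bar\beta=\mathbb E_{\mu_1}\beta(u)$ is a positive constant.

There are at least $1/(4h)$ cells, and their tubes have disjoint interiors. By the law of large numbers, with probability at least $0.99$ the distance before scrambling is at least $h^2\bar\beta/8$. This is at least $2\epsilon$ for large $M_2$. Scrambling an area of at most $\alpha<\epsilon$ leaves distance at least $\epsilon$. □

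**Lemma 4.4.** For small $c_0$, Poisson samples of intensity $s$ from $\mathcal D_0$ and from $\mathcal D_1$ are at total variation distance at most $0.1$.

*Proof.* Different zones are independent. Fix a zone $Z$, and let $X$ be the set of sample positions in it. Let $\mathcal P_0^X$ and $\mathcal P_1^X$ be the two laws of their colors. Let $\mathrm{cr}(X)$ be the probability, over $(a,b)$, that some tube contains at least three points of $X$.

If $(a,b)$ is such that no tube does, the two conditional laws agree. This holds because cells are independent, and the colors in a tube depend on at most two values of its function $u_i$. The laws also agree when the zone is scrambled. Thus
$$d_{\rm TV}(\mathcal P_0^X,\mathcal P_1^X)\le\mathrm{cr}(X).\tag{10}$$

A tube contains $O(\lambda)$ samples in expectation, so $\mathbb E\,\mathrm{cr}(X)\lesssim L\lambda^3$. Summing over the $O(1/\theta)$ zones bounds the total variation distance by $O(\lambda^3/h)=O(s^3\epsilon^4)$. This proves the lemma when $s=c_0\epsilon^{-4/3}$.

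In the other case we use the noise. Scrambling gives every coloring of $X$ probability at least $q2^{-|X|}$ under both laws. By (10), the squared Hellinger distance in one zone satisfies
$$\mathbb E_X\sum_{\text{colorings}}\Big(\sqrt{\mathcal P_0^X}-\sqrt{\mathcal P_1^X}\Big)^2\le\frac{\mathbb E\big[2^{|X|}\,\mathrm{cr}(X)^2\big]}q=\frac{e^{s|Z|}}q\;\mathbb E'\,\mathrm{cr}(X)^2 .$$
Here $\mathbb E'$ refers to intensity $2s$, and $s|Z|=O(1)$.

Take independent pairs $(a,b)$ and $(a',b')$. The quantity $\mathbb E'\,\mathrm{cr}(X)^2$ is at most the expected number of pairs of triples, the first in a tube $\mathcal T$ of $(a,b)$ and the second in a tube $\mathcal T'$ of $(a',b')$. Disjoint triples contribute $O(L^2\lambda^6)=O(L\lambda^4)$. Triples that share one or two points lie over the same cell, and contribute $O(L\lambda^5+L\lambda^4)$. Identical triples contribute $O(s^3\,\mathbb E|\mathcal T\cap\mathcal T'|^3)$ for each cell.

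To bound this last quantity, rescale the cell to $[0,1]$. There, $(g_{a,b}-g_{a',b'})/h^2$ is an affine function $\xi_0+\xi_1x$. The slope $\xi_1=L(b-b')$ has density $O(1/L)$. Given $b$ and $b'$, the intercept $\xi_0$ has density $O(1/L^2)$. The two tubes meet only if $|\xi_0|\lesssim1+|\xi_1|$, and then their intersection has area $O(h^3/(1+|\xi_1|))$. Therefore
$$s^3\,\mathbb E|\mathcal T\cap\mathcal T'|^3\lesssim\frac{\lambda^3}{L^3}\int\frac{d\xi_1}{(1+|\xi_1|)^2}\lesssim\lambda^4 .$$

So one zone contributes $O(L\lambda^4/q)$. Squared Hellinger distance is subadditive over independent components. The total is thus at most a constant times
$$\frac{L\lambda^4}{q\theta}\lesssim\frac{s^4h^{11}\theta^2}\alpha\lesssim\frac{s^{10/3}\epsilon^{11/2}}\alpha=c_0^{10/3}.$$
The total variation distance is at most the square root of the total. □

A tester that takes at most $s/2$ samples can be run on a Poisson sample of intensity $s$, except with probability $o(1)$. By Lemma 4.3, its acceptance probabilities under $\mathcal D_0$ and $\mathcal D_1$ would differ by more than $0.25$. This contradicts Lemma 4.4. □

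## 5 Conclusion

The sample complexity of tolerant convexity testing in the plane stays at $\Theta(\epsilon^{-4/3})$ until the tolerance reaches $\epsilon^{19/18}$. It then grows as $\alpha^{3/10}\epsilon^{-33/20}$, and it remains polynomially below the cost of learning up to $\alpha=c\,\epsilon/\log^2(1/\epsilon)$.

Our tester does not cover the case where $\alpha/\epsilon$ is a small constant, because Lemmas 3.4(a) and 3.6 each lose a logarithm. In that case the complexity lies between $\Omega(\epsilon^{-27/20})$ and $O(\epsilon^{-3/2})$. We also leave open whether the optimal sample complexity can be achieved in linear time, and what the tradeoff is in higher dimensions.

## A A Convex Set That Fits the Sample Is Close to the Figure

A *$\beta$-bracket* is a pair of sets $K^-\subseteq K^+$ with $|K^+\setminus K^-|\le\beta$. It *covers* $K$ if $K^-\subseteq K\subseteq K^+$. We use the Dudley–Bronshtein bound in the following form [6; 20, Section 2.7]: for $\beta\le1$, the compact convex subsets of the unit square can be covered by $\exp(O(\beta^{-1/2}))$ $\beta$-brackets.

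**Lemma A.1.** There is a constant $M_0$ with the following property. Let $|U|=1$ and $0<\beta\le v\le1$. Take a Poisson sample whose intensity $s$ satisfies
$$s\beta\ge M_0\big(\sqrt{v/\beta}+\log(1/v)\big).$$
With probability at least $0.99$, every compact convex $K\subseteq U$ with $|K|\le v$ and $|K\triangle C|\ge\beta$ has $\mathrm{err}(K)>\beta/4$.

*Proof.* The bounding rectangle of a convex set, aligned with a diameter, has at most twice the area of the set [3, Lemma A.1]. After an area-preserving affine map, we may thus assume that $U$ lies in a square of area 2. Each $K$ in question then lies in a rectangle of area at most $2v$ with sides at most 2.

Lay a grid of side $v$, and take the convex hull of the four grid squares that contain the corners of this rectangle. The hull contains $K$ and has area $O(v)$, and there are $O(v^{-8})$ such hulls. Enclose each hull in a rectangle of area $O(v)$, and apply the entropy bound there by affine invariance. This covers all the sets $K$ by
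$$\exp\big(O(\sqrt{v/\beta}+\log(1/v))\big)$$
$(\beta/2)$-brackets.

Suppose that a bracket covers a set $K$ with $|K\triangle C|\ge\beta$. Then $(K^-\setminus C)\cup(C\setminus K^+)$ is contained in $K\triangle C$ and has area at least $\beta/2$. By the Chernoff bound, it contains at most $s\beta/4$ samples with probability at most $e^{-s\beta/16}$. A union bound over the brackets finishes the proof. □
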